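# How Much Client Drift Can Low-Dimensional Dual Variables Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSub corrects client drift with dual variables that are carried from one random $r$-dimensional subspace of $\mathbb R^m$ to the next. For $r<m/2$, such a variable estimates the required correction worse than the zero vector does. This work explains why it can still help, and determines how much any such variable can help. With Lipschitz Hessians, exact gradients and $K$ communication rounds, the worst-case rate of FedSub is $\Theta(K^{-3/4})$, compared with $\Theta(K^{-2/3})$ without dual variables. We propose **FedSub-C**, which replaces the factor $m/r$ in the dual update by an integer counter. It attains $\Theta(K^{-4/5})$ with the same messages and the same dual dimension. This exponent is optimal for dual variables that lie in data-independent subspaces of any dimension below $m$ and are fixed before the next subspace is drawn, even if they are chosen with full knowledge of all losses. We obtain the sharp exponents for every Hölder class of Hessians, and an exact error floor and stability threshold on a quadratic problem.

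## I. Introduction

In federated learning (FL), clients take several gradient steps between communication rounds [2]. On heterogeneous data these steps bias the averaged model, an effect called client drift. Scaffold removes the bias by storing a model-sized correction on each client [3].

For large models this storage is expensive. Zhang, Fan, Xu and Yuan [1] therefore introduced FedSub, which keeps both the local updates and the corrections, called dual variables, in a random $r$-dimensional subspace of $\mathbb R^m$. The subspace is redrawn in every round, and the dual variables are projected onto it and rescaled by $m/r$. They prove a rate of $\mathcal O(K^{-1/2})$. On logistic regression with $r=m/2$, they observe that the dual variables reduce the final error about tenfold.

This observation needs an explanation. Suppose the ideal correction is a vector $d$. Its projected and rescaled copy has mean squared error $(m/r-1)\|d\|^2$, whereas using no correction has error $\|d\|^2$. The two agree at $r=m/2$, and for smaller $r$ the dual variable is the worse estimate. We ask what such dual variables achieve, and what the best dual variables of the same size could achieve.

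### A. Contributions

Let $\theta=m/r$, and let $\gamma$ be the step size times the number of local steps. Table I summarizes the rates.

(i) We give a sharp analysis of FedSub. Its dual variables convert the leading drift term from a bias into a fluctuation. With Lipschitz Hessians, this lowers the floor of the squared gradient norm from order $\gamma^2$ to order $\gamma^3$. The upper bound covers nonconvex losses and stochastic gradients and does not need bounded gradients. On a quadratic problem with smoothness $L$, the dual variables help for $\gamma L\ll1/\theta$, hurt for $1/\theta\ll\gamma L\ll1/\sqrt\theta$, and cause divergence for $1/\sqrt\theta\ll\gamma L\le1$.

(ii) We propose FedSub-C, which also cancels the accumulated fluctuation and has a floor of order $\gamma^4$.

(iii) We prove that no choice of low-dimensional dual variables (Definition 1) beats this order. Thus dimension $r$ already gives the best exponent available in dimension $m-1$. If only the gradients are Lipschitz, no such choice improves the worst-case exponent at all.

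**Table I.** Worst-case average squared gradient norm with exact gradients, block sampling and a tuned step size. The $\Theta$ and $\Omega$ entries are proved in Corollary 1.

| Dual variables | Dimension | Lipschitz gradient | Lipschitz Hessian |
|---|---|---|---|
| None | $0$ | $\Theta(K^{-2/3})$ | $\Theta(K^{-2/3})$ |
| FedSub, bound of [1] | $r$ | $\mathcal O(K^{-1/2})$ | $\mathcal O(K^{-1/2})$ |
| FedSub, this work | $r$ | $\Theta(K^{-2/3})$ | $\Theta(K^{-3/4})$ |
| FedSub-C | $r$ | $\Theta(K^{-2/3})$ | $\Theta(K^{-4/5})$ |
| Any dual rule | $<m$ | $\Omega(K^{-2/3})$ | $\Omega(K^{-4/5})$ |
| Full-dimensional | $m$ | $\Theta(K^{-1})$ | $\Theta(K^{-1})$ |

### B. Related Work

Three lines of work are relevant.

*1) Full-Space Federated Learning.* The $K^{-2/3}$ drift term of FedAvg is classical [3], [4], [5]. For drift caused by gradient noise on homogeneous data, Glasgow, Yuan and Ma [5] showed that third-order smoothness gives a better exponent. The fixed-point bias of FedAvg is studied in [6], [7], and [6] reduces it by extrapolating between two runs. Refined analyses of Scaffold appear in [8], [9]. In these works the corrections are either absent or full-dimensional.

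*2) Subspace Single-Machine Learning.* Random subspaces reduce optimizer memory while preserving convergence [10]. Flora [11] and LDAdam [12] carry momentum between consecutive subspaces by maps similar to that of FedSub. Client drift does not arise there.

*3) Federated Subspace Learning.* FedSLoP [13] uses no dual variables and has an $\mathcal O(K^{-1/2})$ guarantee. Besides [1], the closest work is SSF [14]. Its authors point out that realigning low-dimensional dual variables loses information and can be unstable. They obtain a $\widetilde{\mathcal O}(1/K)$ deterministic term by storing full-dimensional control variates. We know of no earlier proof that the dual variables of FedSub improve on using none, and of no lower bound for low-dimensional dual variables.

Our counter applies the principle of first-order sigma-delta modulation [15] to the dual update. Wang and Ji [16] use observed waiting times in place of inverse probabilities for a different purpose, weighting intermittent clients. The proof of Theorem 3 uses the virtual-iterate technique of error feedback [17].

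**Notation.** For a collection $v=(v_1,\dots,v_n)$ of vectors, let $\bar v=\frac1n\sum_iv_i$, $v_i^\circ=v_i-\bar v$ and $|v|^2=\frac1n\sum_i\|v_i\|^2$. Then $|v|^2=\|\bar v\|^2+|v^\circ|^2$. Matrices act on collections clientwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Preliminary

### A. Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^m$, starting from $x^0$ with $f(x^0)-\inf f\le\Delta$. The ideal correction for client $i$ is $d_i(x)=\nabla f_i(x)-\nabla f(x)$. Following [1], we measure the error by
$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2 .$$

### B. Subspace Projection

Let $p=1/\theta=r/m$, and let $\mathcal F_k$ be the history before the subspace of round $k$ is drawn.

**Assumption 1.** The matrices $\Pi_k$ are identically distributed orthogonal projectors of rank $r$, with $\mathbb E\Pi_k=pI$. Each $\Pi_k$ is independent of $\mathcal F_k$.

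In the notation of [1], $\Pi_k=\frac rmP^k(P^k)^T$. Networks whose layers have a common ratio $m_l/r_l$ are covered by vectorizing the weights. One example is *block sampling*. The coordinates are split into $\theta$ blocks of size $r$, with projectors $\Pi^{(1)},\dots,\Pi^{(\theta)}$, and $\Pi_k=\Pi^{(b_k)}$ for independent uniform indices $b_k$.

### C. Dual Rules

Fix a step size $\eta$ and a number $\tau\ge2$ of local steps, and let $\gamma=\eta\tau$. Given dual variables $y_i^k$, round $k$ is
$$z_i^{k,0}=x^k,\qquad z_i^{k,t+1}=z_i^{k,t}-\eta\,\Pi_k\big(\hat\nabla f_i(z_i^{k,t})-y_i^k\big),\qquad x^{k+1}=\bar z^{k,\tau},\tag{1}$$
where $\hat\nabla f_i$ is a stochastic gradient.

**Definition 1.** A *dual rule of dimension $s$* chooses, measurably with respect to $\mathcal F_k$, a subspace $S_k$ of dimension at most $s$ and vectors $y_i^k\in S_k$ with $\bar y^k=0$. The law of $S_k$ must not depend on the losses. The vectors $y_i^k$ may depend on all the losses in any way.

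Let $G_i^k=\frac1\tau\sum_{t<\tau}\hat\nabla f_i(z_i^{k,t})$. The main examples have the form
$$y^0=0,\qquad y_i^{k+1}=w_k\,\Pi_k(G_i^k-\bar G^k).\tag{2}$$
The weight $w_k=0$ gives subspace FedAvg. The weight $w_k=\theta$ gives FedSub: the variables of [1, Algorithm 1] satisfy $z_i^{k,t}=x^k+P^kB_i^{k,t}$ and $\Lambda_i^k=-p\gamma(P^k)^Ty_i^k$. For comparison, the *full-dimensional rule* is $y^0=0$ and $y_i^{k+1}=G_i^k-\bar G^k$.

## III. Algorithm

### A. Proposed Algorithm

FedSub-C uses block sampling. We call round $k$ a *hit* if $k\ge1$ and $b_k=b_{k-1}$, and a *miss* otherwise. A counter $N_b$ records the number of misses on block $b$ since its last hit.

> **Algorithm 1 (FedSub-C)**
>
> **Input:** $K$, $\tau$, $\eta$, $x^0$, $y^0=0$, and $N_b^0=0$ for all $b$.
>
> **For** $k=0,\dots,K-1$:
> 1. Draw $b_k$ from a shared seed and set $\Pi_k=\Pi^{(b_k)}$.
> 2. Perform the local updates and the averaging in (1).
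> 3. Set $N^{k+1}_{b_k}=0$ on a hit and $N^{k+1}_{b_k}=N^k_{b_k}+1$ on a miss. Keep the other counters.
> 4. Update the dual variables by (2) with $w_k=1+N^{k+1}_{b_k}$.

Step 4 needs no extra message, because $\Pi_k(G_i^k-\bar G^k)=\Pi_ky_i^k+(x^{k+1}-z_i^{k,\tau})/\gamma$. The only cost beyond FedSub is the storage of $\theta$ integers.

### B. Derivation of Algorithm 1

To motivate the weights, pretend that $G_i^k-\bar G^k$ equals a fixed vector $d_i$. The uncorrected drift in round $k$ is then $\Pi_k(d_i-y_i^k)=\alpha_k\Pi_kd_i$, where $\alpha_k=1$ on a miss and $\alpha_k=1-w_{k-1}$ on a hit. To first order, the model is displaced in proportion to the sum of $\alpha_k$ over the visits to each block.

Without dual variables this sum grows linearly. In FedSub a visit is a hit with probability $1/\theta$, so the sum fluctuates like a centered random walk. In Algorithm 1,
$$\alpha_k=N_{b_k}^{k+1}-N_{b_k}^k,\tag{3}$$
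so the sum telescopes to a counter with bounded moments. The second-order displacement is proportional to $\alpha_k^2$, and no choice of weights cancels it. The next section makes these statements rigorous.

## IV. Analysis

We use the following assumptions.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz. For a parameter $\nu\in(0,1]$, the Hessians satisfy $\|\nabla^2f_i(x)-\nabla^2f_i(z)\|\le M\|x-z\|^\nu$. We also allow $\nu=0$, in which case nothing is assumed about Hessians and $M=2L$.

We write $\omega(t)=\min\{2L,Mt^\nu\}$ and $\Psi(t)=t\,\omega(t)$.

**Assumption 3.** Given the past and the current projector, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 4.** For all $x$, $\ |d(x)|^2\le\zeta^2+\beta^2\|\nabla f(x)\|^2$.

**Theorem 1.** *Under Assumptions 1–4, if $\gamma L\le c/((1+\beta)\sqrt\theta)$, then FedSub satisfies*
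$$\mathcal E_K\le C\left(\frac{\theta\Delta}{\gamma K}+\frac{\theta\gamma L\sigma^2}{n\tau}+\gamma L^3D^2+\Psi(D)^2\right),\qquad D^2=\gamma^2\theta\Big(\zeta^2+\frac{\theta\sigma^2}{\tau}\Big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof uses Assumption 4 only at the iterates $x^k$. It therefore applies under the bounded-gradient assumption of [1], with $\zeta=B_g$ and $\beta=0$. For $\theta\ge2$ and the step sizes $\gamma=\mathcal O(1/(n\theta))$ allowed in [1], the case $\nu=0$ already implies the bound of [1, Theorem 1].

The next theorem shows that the third term and the order $\theta^{-1/2}$ of the step size cannot be improved.

**Theorem 2.** *Let Assumption 1 hold with $\theta\ge2$, and let $\sigma=0$ and $\eta L\le1$. Consider*
$$f_1(x)=\tfrac L2\|x\|^2+\langle q,x\rangle,\qquad f_2(x)=-\langle q,x\rangle,\qquad\|q\|=\zeta>0,$$
*started at the minimizer $x^0=0$. Define*
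$$\phi=\frac1\tau\sum_{t<\tau}(1-\eta L)^t,\qquad\psi=1-\phi,\qquad\delta=4-\gamma L\phi(1-\psi/2)-\theta\psi^2 .$$

*(a) FedSub satisfies $\sup_k\mathbb E\|x^k\|^2<\infty$ if and only if $\delta>0$. In that case*
$$\lim_{K\to\infty}\mathcal E_K=\frac{\gamma L(1+\psi/2)\,\psi^2(\theta-1)\zeta^2}{4\phi\delta}.$$
*In particular, the second moments are unbounded if $16/\sqrt\theta\le\gamma L\le1$.*

*(b) If $\gamma L\le c/\sqrt\theta$ and $K\ge20\theta/(\gamma L)$, then $\mathcal E_K=\Theta(\theta\gamma^3L^3\zeta^2)$ for FedSub and $\mathcal E_K=\Theta(\gamma^2L^2\zeta^2)$ for subspace FedAvg, with absolute constants.*

*Proof.* See Appendix C. ∎

By (b), the dual variables multiply the error on this problem by $\Theta(\theta\gamma L)$. With (a), this gives the three regimes described in Section I-A, for every projector law in Assumption 1. We now remove the $\gamma^3$ term and show that the remaining order is optimal.

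**Theorem 3.** *Let Assumptions 2 and 4 hold with $\beta=0$, and let $\sigma=0$. If $\gamma L\le1/(36\theta)$, then Algorithm 1 satisfies*
$$\mathcal E_K\le\frac{4\theta\Delta}{\gamma K}+C\theta^7\big(\gamma^4L^4\zeta^2+\Psi(\gamma\zeta)^2\big).$$

*Proof.* See Appendix D. ∎

**Theorem 4.** *Let Assumption 1 hold, and let $\sigma=0$, $L,M,\zeta>0$ and $\nu\in[0,1]$. Take any dual rule of dimension $s<m$, any $\eta>0$, and any $K\ge\max\{2,1/(\gamma L)\}$. There are two strongly convex losses, satisfying Assumptions 2 and 4 with $\beta=0$, for which (1) started at the minimizer has*
$$\mathcal E_K\ge c\,\theta^{-10}(1-s/m)^4\min\{\zeta,\Psi(\gamma\zeta)\}^2 .$$

*Proof.* See Appendix E. ∎

Theorem 4 includes $\theta=1$, that is, full-space local steps with low-dimensional control variates.

**Corollary 1.** *Use block sampling with $\theta\ge2$ and exact gradients. Fix $m,r,\tau,\nu$ and $L,M,\zeta,\Delta>0$. Let $\mathcal R_K=\inf_\eta\sup\mathcal E_K$, where the supremum is over all $n$ and all problems satisfying Assumptions 2 and 4 with $\beta=0$ and initial gap at most $\Delta$. Put $\mu=\frac{2+2\nu}{3+2\nu}$. As $K\to\infty$:*

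1. *subspace FedAvg has $\mathcal R_K=\Theta(K^{-2/3})$;*
2. *FedSub has $\mathcal R_K=\Theta(K^{-\min\{3/4,\,\mu\}})$;*
3. *FedSub-C has $\mathcal R_K=\Theta(K^{-\mu})$, and every dual rule of dimension below $m$ has $\mathcal R_K=\Omega(K^{-\mu})$;*
4. *the full-dimensional rule has $\mathcal R_K=\Theta(K^{-1})$.*

*Proof.* See Appendix F. ∎

Hence FedSub has the optimal exponent among low-dimensional dual rules exactly when $\nu\le1/2$.

**Remark 2.** Theorem 4 limits what dual variables can do within (1): a constant step size, at least two local steps, plain averaging, and error measured at the server iterates. It is not an oracle lower bound for all subspace methods. With $\tau=1$ there is no drift. If $\Pi_{k+1}$ is revealed one round early, the clients can compute and exchange $\Pi_{k+1}G_i^k$. This reproduces the full-dimensional rule at the price of a second projected gradient per step and a second message.

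## V. Conclusions

The dual variables of FedSub help because they are nearly unbiased, even though they are inaccurate. With Lipschitz Hessians, this raises the worst-case exponent from $2/3$ to $3/4$. A counter raises it to $4/5$, and no dual rule of dimension below $m$ goes further. Our results are theoretical, and we report no experiments. The powers of $\theta$ in Theorems 3 and 4 are not optimized and do not match. It remains open to extend Theorem 3 to stochastic gradients and to uniformly random subspaces.

## Appendix

### A. Estimates for One Round

Let $H_i=\nabla^2f_i$ if $\nu>0$, and $H_i=0$ if $\nu=0$. In both cases $\|H_i\|\le L$, and
$$\|H_i(x)-H_i(z)\|\le\omega(\|x-z\|),\qquad\|\nabla f_i(z)-\nabla f_i(x)-H_i(x)(z-x)\|\le\Psi(\|z-x\|).$$
For $\lambda,t,t'\ge0$ we have
$$\Psi(t)\le2Lt,\qquad\Psi(\lambda t)\le\max\{\lambda,\lambda^2\}\Psi(t),\qquad\omega(t)\,t'\le\Psi(t)+\Psi(t').\tag{4}$$
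The map $t\mapsto\Psi(\sqrt t)$ is nondecreasing and concave, and hence subadditive.

Write $g_k=\nabla f(x^k)$, $d^k=d(x^k)$ and $u^k=d^k-y^k$, so that $\bar u^k=0$. Decompose
$$G_i^k=\nabla f_i(x^k)+\xi_i^k+\epsilon_i^k,\qquad\epsilon_i^k=\frac1\tau\sum_{t<\tau}\big(\nabla f_i(z_i^{k,t})-\nabla f_i(x^k)\big),$$
where $\xi_i^k$ is the average gradient noise of the round. Then $x^{k+1}=x^k-\gamma\Pi_k(g_k+\bar\xi^k+\bar\epsilon^k)$. Let $\mathbb E_k$ denote expectation given $\mathcal F_k$, and $\mathbb E_k'$ expectation given $\mathcal F_k$ and $\Pi_k$. Set
$$a=\frac{\tau-1}{2\tau},\qquad\ell_k^2=4\gamma^2\Big(\|\Pi_kg_k\|^2+|\Pi_ku^k|^2+\frac{\sigma^2}\tau\Big).$$

**Lemma 1.** *If $\gamma L\le1/2$, then for every dual rule $\mathbb E_k'|z^{k,t}-x^k|^2\le\ell_k^2$ for $t\le\tau$, $\ \mathbb E_k'|\epsilon^k|^2\le L^2\ell_k^2$, and*
$$\Big\|\mathbb E_k'\bar\epsilon^k+\frac{a\gamma}n\sum_iH_i(x^k)\Pi_k(g_k+u_i^k)\Big\|\le\gamma L^2\ell_k+\Psi(\ell_k).\tag{5}$$

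*Proof.* Let $\xi_i^{k,j}$ be the noise in step $j$. By (1),
$$z_i^{k,t}-x^k=-\eta t\,\Pi_k(g_k+u_i^k)-\eta\Pi_k\sum_{j<t}\xi_i^{k,j}-\eta\Pi_k\sum_{j<t}\big(\nabla f_i(z_i^{k,j})-\nabla f_i(x^k)\big).$$
In the norm $(\mathbb E_k'|\cdot|^2)^{1/2}$, the first two terms together are at most $\ell_k/2$. By induction on $t$, the third is at most $\gamma L\ell_k\le\ell_k/2$. This gives the first two claims.

For (5), linearize $\nabla f_i$ at $x^k$ in $\epsilon_i^k$ and insert the display. Its first term gives the sum in (5), since $\frac1\tau\sum_{t<\tau}\eta t=a\gamma$. The second has mean zero, and the third contributes at most $\gamma L^2\ell_k$. By Jensen's inequality, the linearization error is at most $\Psi(\ell_k)$. ∎

Define
$$U_k^2=\|g_k\|^2+|u^k|^2+\frac{\theta\sigma^2}\tau,\qquad X_k^2=\|g_k\|^2+\frac{\theta\sigma^2}{n\tau}+4\gamma^2L^2U_k^2,$$
and let $U^2$ and $X^2$ be the averages of $\mathbb EU_k^2$ and $\mathbb EX_k^2$ over $k<K$. Assumption 1 and Lemma 1 give
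$$\mathbb E_k\ell_k^2=4p\gamma^2U_k^2,\qquad\mathbb E_k\|x^{k+1}-x^k\|^2\le p\gamma^2\min\{4U_k^2,\,3X_k^2\}.\tag{6}$$
Summing the smoothness inequality for $f$ over the rounds yields
$$\mathcal E_K\le\frac{\theta\Delta}{\gamma K}+\frac32\gamma LX^2+\frac\theta K\sum_{k<K}\big|\mathbb E\langle\Pi_kg_k,\bar\epsilon^k\rangle\big|.\tag{7}$$

### B. Proof of Theorem 1

Let $\kappa=(1+\beta)\sqrt\theta$, $\rho=\gamma L\kappa$ and $Z=D/\gamma$. By hypothesis, $\rho$ is at most a small absolute constant.

**Lemma 2.** *If $\rho\le1/13$, then FedSub satisfies*
$$|\mathbb E_ku^{k+1}|\le4\gamma LU_k,\qquad\mathbb E_kU_{k+1}^2\le\tfrac14U_k^2+3Z^2+2\kappa^2\|g_k\|^2 .$$

*Proof.* By (2),
$$u^{k+1}=\big[(I-\theta\Pi_k)d^k-\theta\Pi_k(\xi^k)^\circ\big]+(d^{k+1}-d^k)-\theta\Pi_k(\epsilon^k)^\circ .$$
Given $\mathcal F_k$, the bracket has mean zero and mean square at most $Z^2+\theta\beta^2\|g_k\|^2$. The map $d$ is $L$-Lipschitz. So by (6), the other two terms have root mean squares at most $2\gamma LU_k$ and $2\sqrt\theta\gamma LU_k$.

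The mean of the last term is smaller than its root mean square. For a fixed collection $h$ with $|h|=1$, we have $\mathbb E_k|\Pi_kh|^2=p$, and therefore
$$\theta\,\mathbb E_k\big[|\Pi_kh|\,|\epsilon^k|\big]\le2\gamma LU_k .$$
Taking the supremum over $h$ bounds that mean by $2\gamma LU_k$, which proves the first claim. For the second, add $\theta\sigma^2/\tau\le Z^2$ to the bounds
$$\mathbb E_k|u^{k+1}|^2\le2Z^2+2\theta\beta^2\|g_k\|^2+32\rho^2U_k^2,\qquad\mathbb E_k\|g_{k+1}\|^2\le2\|g_k\|^2+8\rho^2U_k^2.\qquad∎$$

Since $U_0^2\le Z^2+\kappa^2\|g_0\|^2$, summing Lemma 2 gives $U^2\le C(Z^2+\kappa^2\mathcal E_K)$. Hence
$$X^2\le C\Big(\mathcal E_K+\frac{\theta\sigma^2}{n\tau}+L^2D^2\Big).\tag{8}$$

It remains to bound the sum in (7). Let $A_i(x)=\theta\,\mathbb E[\Pi_0H_i(x)\Pi_0]$. The map $H\mapsto\theta\,\mathbb E[\Pi_0H\Pi_0]$ preserves the semidefinite order and fixes $I$. Thus $\|A_i\|\le L$, and $A_i$ has modulus of continuity $\omega$. Define
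$$T_k=\frac\gamma n\sum_i\mathbb E\langle A_i(x^k)g_k,u_i^k\rangle,\qquad W_k=\mathbb E\big[\|g_k\|\Psi(\gamma U_k)\big],$$
$$V_k=\mathbb E\big[\|g_k\|\Psi(\gamma U_{k+1})\big],\qquad Y_k=\gamma L^2\,\mathbb E\big[\|x^{k+1}-x^k\|U_{k+1}\big].$$
Write $\ell_k=\lambda\gamma U_k$, so that $\mathbb E_k\lambda^2\le4p$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E_k\big[\|\Pi_kg_k\|\Psi(\ell_k)\big]\le\Psi(\gamma U_k)\,\mathbb E_k\big[\|\Pi_kg_k\|(\lambda+\lambda^2)\big]\le6p\|g_k\|\Psi(\gamma U_k).$$
Also $4\gamma^2L^2\|g_k\|U_k\le\gamma LX_k^2$. It follows from (5) that
$$\theta\big|\mathbb E\langle\Pi_kg_k,\bar\epsilon^k\rangle\big|\le2\gamma L\,\mathbb EX_k^2+|T_k|+6W_k.\tag{9}$$

Lemma 2, the concavity of $\Psi(\sqrt{\cdot})$, and (4) give
$$V_k\le\tfrac12W_k+3\Psi(D)\,\mathbb E\|g_k\|+3\rho\,\mathbb E\|g_k\|^2,\qquad W_{k+1}\le V_k+2Y_k.\tag{10}$$
To bound $T_{k+1}$, write
$$A_i(x^{k+1})g_{k+1}=A_i(x^k)g_k+\big(A_i(x^{k+1})-A_i(x^k)\big)g_k+A_i(x^{k+1})(g_{k+1}-g_k).$$
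The first term is $\mathcal F_k$-measurable, so the first claim of Lemma 2 applies to it. For the second, use the last inequality of (4) and $\mathbb E_k\Psi(\|x^{k+1}-x^k\|)\le4\Psi(\gamma U_k)$. The third contributes at most $Y_k$. Thus
$$|T_{k+1}|\le\gamma L\,\mathbb EX_k^2+4W_k+V_k+Y_k.\tag{11}$$

By (6) and $2\gamma LU\le X$, we have $\frac1K\sum_{k\le K-2}Y_k\le\gamma LX^2$. Since $\|g_0\|^2\le2L\Delta$, the initial terms satisfy
$$|T_0|+W_0\le3\gamma L\|g_0\|U_0\le3\big(\rho\|g_0\|^2+\Delta/\gamma+\gamma L^3D^2\big).$$
Sum (10) and (11) over $k\le K-2$, and insert the result into (9) and (7). This gives
$$\mathcal E_K\le C\Big(\frac{\theta\Delta}{\gamma K}+\gamma LX^2+\gamma L^3D^2+\rho\,\mathcal E_K+\Psi(D)\sqrt{\mathcal E_K}\Big).$$
Apply (8) and Young's inequality. For small $\rho$, the multiples of $\mathcal E_K$ on the right are absorbed into the left side, which proves Theorem 1. ∎

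### C. Proof of Theorem 2

Let $v^k=q-y_1^k$ and $e^k=\frac12(\phi Lx^k-\psi v^k)$. Solving the linear local recursions gives $\Pi_kG_1^k=\Pi_k(q+2e^k)$ and $G_2^k=-q$. Therefore FedSub is
$$x^{k+1}=x^k-\gamma\Pi_ke^k,\qquad v^{k+1}=q-\theta\Pi_k(q+e^k).\tag{12}$$
Dropping the index $k$ on the right, we obtain
$$\begin{aligned}
\mathbb E_k\|x^{k+1}\|^2&=\|x\|^2-2p\gamma\langle x,e\rangle+p\gamma^2\|e\|^2,\\
\mathbb E_k\langle x^{k+1},q\rangle&=\langle x,q\rangle-p\gamma\langle e,q\rangle,\\
\mathbb E_k\langle x^{k+1},v^{k+1}\rangle&=-\langle x,e\rangle+\gamma(1-p)\langle e,q\rangle+\gamma\|e\|^2,\\
\mathbb E_k\|v^{k+1}\|^2&=\|e\|^2+(\theta-1)\|q+e\|^2 .
\end{aligned}\tag{13}$$
Note that $\nabla f(x)=Lx/2$ and $0<\gamma L\phi\le1$. For $\gamma L\le1$, the inequalities $t\eta L/2\le1-(1-\eta L)^t\le t\eta L$ give $\gamma L/8\le\psi\le\gamma L/2$.

*Part (a).* Suppose $\mathbb E\|x^k\|^2$ is bounded. Since $\mathbb E\|x^{k+1}-x^k\|^2=p\gamma^2\mathbb E\|e^k\|^2$, the second moments of $e^k$ and $v^k$ are bounded too. Take a subsequence along which the time averages of all moments in (13) converge. Let $S$ be the limit for $\|e\|^2$, and $\Sigma$ the limit for the Gram matrix of $(x,v)$.

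By (13), the limits for $\langle e,q\rangle$ and $\langle x,e\rangle$ are $0$ and $\gamma S/2$. Using also $\phi Lx=2e+\psi v$, we get
$$\Sigma_{12}=\frac{\gamma S}2,\qquad\Sigma_{22}=(\theta-1)\zeta^2+\theta S,\qquad\Sigma_{11}=\frac{\gamma S(1+\psi/2)}{\phi L}.\tag{14}$$
Substituting into $4S=\phi^2L^2\Sigma_{11}-2\phi L\psi\Sigma_{12}+\psi^2\Sigma_{22}$ gives $\delta S=\psi^2(\theta-1)\zeta^2$. Hence $\delta>0$, the limit does not depend on the subsequence, and $\mathcal E_K\to L^2\Sigma_{11}/4$. This is the stated formula.

Conversely, let $\delta>0$, and define $S$ and $\Sigma$ by these formulas. Then $\Sigma\succ0$, because $\Sigma_{11}\Sigma_{22}\ge\theta\gamma^2S^2$. Let $\mathcal T$ be the linear map on $2\times2$ Gram matrices given by (13) with $q=0$. It preserves positive semidefiniteness, and
$$\Sigma=\mathcal T\Sigma+B,\qquad B=\operatorname{diag}\big(0,(\theta-1)\zeta^2\big).$$
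Since $(\mathcal TB)_{11}>0$, we have $\Sigma-\mathcal T^2\Sigma=B+\mathcal TB\succ0$. So the powers of $\mathcal T$ decay geometrically. Unrolling the affine recursion (12) and applying Minkowski's inequality bounds $\mathbb E\|x^k\|^2$ uniformly in $k$.

Finally, $16/\sqrt\theta\le\gamma L\le1$ implies $\theta\psi^2\ge4$, so $\delta<0$.

*Part (b).* Here $|d(x)|^2\le2\zeta^2+2\|\nabla f(x)\|^2$. The upper bound for FedSub is therefore Theorem 1 with $\nu=1$ and $M=\Delta=0$.

For the lower bound, let $\mathcal X=\sum_{k<K}\mathbb E\|x^k\|^2$ and
$$\Gamma_k=\|x^k\|^2+p\gamma\psi\big\langle x^k,\,v^k+(\theta-1)q\big\rangle .$$
By (13) and $\gamma\|e\|^2-\langle x,e\rangle\ge-\|x\|^2/(4\gamma)$,
$$\mathbb E_k\Gamma_{k+1}-\Gamma_k=p\gamma\Big[\gamma\|e\|^2-\phi L\|x\|^2+\psi\big(\gamma\|e\|^2-\langle x,e\rangle\big)\Big]\ge p\gamma\big(\gamma\|e\|^2-2L\|x\|^2\big).$$
We have $\psi^2\|v\|^2\le2L^2\|x\|^2+8\|e\|^2$ and $\mathbb E_k\|v^{k+1}\|^2\ge(\theta-1)(\zeta^2/2-\|e\|^2)$. Since $\theta\psi^2\le1$, for $1\le J\le K$ these give
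$$9\sum_{k<J}\mathbb E\|e^k\|^2\ge\tfrac12\psi^2(\theta-1)(J-1)\zeta^2-2L^2\mathcal X .$$
With $\Gamma_0=0$ and $p(\theta-1)\ge1/2$, we obtain
$$\mathbb E\Gamma_J\ge\tfrac1{36}(J-1)\gamma^2\psi^2\zeta^2-3p\gamma L\mathcal X .$$
In the other direction, the first line of (13) gives $p\gamma\psi\langle x^k,v^k\rangle\le\mathbb E_k\|x^{k+1}\|^2$. Therefore
$$\mathbb E\Gamma_J\le2\,\mathbb E\|x^J\|^2+\mathbb E\|x^{J+1}\|^2+\tfrac14\gamma^2\psi^2\zeta^2 .$$
Sum both bounds over $1\le J\le K-2$. Since $K\ge40$ and $Kp\gamma L\ge1$, we get $6Kp\gamma L\mathcal X\ge K^2\gamma^2\psi^2\zeta^2/200$. Hence $\mathcal E_K=L^2\mathcal X/(4K)\ge c\,\theta\gamma^3L^3\zeta^2$.

For subspace FedAvg, $v^k=q$. With $x^\infty=\psi q/(\phi L)$,
$$x^{k+1}-x^\infty=\big(I-\tfrac12\gamma\phi L\,\Pi_k\big)(x^k-x^\infty).$$
Thus $\|x^k\|\le2\|x^\infty\|$ for all $k$, and $\|\mathbb Ex^k\|\ge\|x^\infty\|/2$ for $k\ge K/2$. Since $L\|x^\infty\|=\Theta(\gamma L\zeta)$, the claim follows. ∎

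### D. Proof of Theorem 3

With exact gradients, Lemma 1 holds pathwise. Define the $\mathcal F_k$-measurable variables
$$R_{-1}=0,\qquad R_k=2+\max_bN_b^k+\tfrac12R_{k-1}.$$
Then $w_{k-1}$, $N_b^k$ and $N_b^{k+1}$ are at most $R_k$, and $R_{k-1}\le2R_k$.

**Lemma 3.** *For all $k$, $\ \mathbb ER_k^4\le C\theta^5$ and $\ell_k\le2\gamma(\|g_k\|+3\zeta R_k)$.*

*Proof.* If $N_b^k\ge j$, then the last $j$ visits to block $b$ were misses. Read $b_{k-1},b_{k-2},\dots$ in this order. Each of the first $j-1$ occurrences of $b$ must then be followed by a different index. Hence $\mathbb P(N_b^k\ge j)\le(1-p)^{j-1}$, and $\mathbb E(N_b^k)^4\le C\theta^4$. Summing over the $\theta$ blocks and applying Minkowski's inequality gives the first claim.

Let $\varsigma_t=|(z^{k,t})^\circ|$. By Assumption 4 at $\bar z^{k,t}$, the centered collection of the gradients $\nabla f_i(z_i^{k,t})$ has norm at most $\zeta+L\varsigma_t$. Thus
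$$\varsigma_{t+1}\le\varsigma_t+\eta\big(\zeta+L\varsigma_t+|\Pi_ky^k|\big),$$
which gives $\varsigma_t\le2\gamma(\zeta+|\Pi_ky^k|)$ and $|(G^k)^\circ|\le2\zeta+\frac12|\Pi_ky^k|$.

On a miss $\Pi_ky^k=0$, and on a hit $w_k=1$. In both cases $|y^{k+1}|\le2\zeta w_k+\frac12|y^k|$. By induction $|y^k|\le2\zeta R_k$. So $|u^k|\le3\zeta R_k$, and the second claim follows. ∎

Define
$$Q_k(x)=\frac1n\sum_i\Big(\sum_bN_b^k\,\Pi^{(b)}H_i(x)\Pi^{(b)}\Big)d_i(x).$$
The matrix in parentheses is block diagonal. Hence, for $j\in\{k,k+1\}$,
$$\|Q_j(x)\|\le R_kL\zeta,\qquad\|Q_j(x)-Q_j(z)\|\le R_k\big(\zeta\,\omega(\|x-z\|)+L^2\|x-z\|\big).\tag{15}$$
The virtual iterates $\tilde x^k=x^k-a\gamma^2Q_k(x^k)$ satisfy $\tilde x^0=x^0$ and
$$\tilde x^{k+1}=\tilde x^k-\gamma(\Pi_kg_k+e_k),\qquad e_k=\Pi_k\bar\epsilon^k+a\gamma\big(Q_{k+1}(x^{k+1})-Q_k(x^k)\big).$$

**Lemma 4.** *Let $\Xi=\gamma^2L^2\zeta+\Psi(\gamma\zeta)$. Then $\|e_k\|\le\frac p4\|g_k\|+CR_k^2\,\Xi$.*

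*Proof.* If $\|g_k\|>\zeta R_k$, then Lemma 3 and (15) give
$$\|e_k\|\le L\ell_k+\gamma L\zeta R_k\le9\gamma L\|g_k\|\le\tfrac p4\|g_k\| .$$
Now let $\|g_k\|\le\zeta R_k$. Then $\|x^{k+1}-x^k\|\le\ell_k\le8\gamma\zeta R_k$. For $k\ge1$, Lemma 3 and $\|g_{k-1}\|\le\|g_k\|+L\ell_{k-1}$ give $\ell_{k-1}\le28\gamma\zeta R_k$.

With $\alpha_k$ defined by (3), write $\Pi_ku^k=\alpha_k\Pi_kd^k+h^k$. On a miss, $h^k=0$. On a hit, $\alpha_k=1-w_{k-1}$, and (2) gives
$$h^k=w_{k-1}\Pi_k\big(d^k-d^{k-1}-(\epsilon^{k-1})^\circ\big),\qquad|h^k|\le2R_kL\ell_{k-1}.$$
By (3), $Q_{k+1}(x^k)-Q_k(x^k)=\frac{\alpha_k}n\sum_i\Pi_kH_i(x^k)\Pi_kd_i^k$. This cancels the leading term in (5):
$$\big\|\Pi_k\bar\epsilon^k+a\gamma\big(Q_{k+1}(x^k)-Q_k(x^k)\big)\big\|\le\gamma L\big(\|g_k\|+|h^k|\big)+\gamma L^2\ell_k+\Psi(\ell_k).$$
By (4), the right side is at most $\gamma L\|g_k\|+CR_k^2\Xi$. Finally, $\omega(\ell_k)\le8R_k\,\omega(\gamma\zeta)$, so (15) gives $\gamma\|Q_{k+1}(x^{k+1})-Q_{k+1}(x^k)\|\le CR_k^2\Xi$. ∎

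Let $B_k=C\theta R_k^2\Xi$ with $C$ large enough. Lemma 4 and (15) give
$$\theta\|e_k\|\le\tfrac14\|g_k\|+B_k,\qquad\|\nabla f(\tilde x^k)-g_k\|\le B_k .$$
By smoothness and Young's inequality,
$$\begin{aligned}
\mathbb E_kf(\tilde x^{k+1})-f(\tilde x^k)&\le-p\gamma\big\langle\nabla f(\tilde x^k),\,g_k+\theta\,\mathbb E_ke_k\big\rangle+\gamma^2L\big(p\|g_k\|^2+\mathbb E_k\|e_k\|^2\big)\\
&\le-p\gamma\big(\tfrac14\|g_k\|^2-CB_k^2\big).
\end{aligned}$$
Lemma 3 gives $\mathbb EB_k^2\le C\theta^7\Xi^2$. Summing over $k<K$ proves Theorem 3. ∎

### E. Proof of Theorem 4

We construct two losses for which a dual error of either sign pushes the average model in the same direction.

*The losses.* Fix a unit vector $v$, to be chosen below. Let
$$h(t)=t^{1+\nu}(1+t^2)^{-\nu/2},\qquad\Phi(x)=\langle v,x\rangle\,h(\|x\|).$$
We have $\frac12\min\{t,t^{1+\nu}\}\le h(t)\le\min\{t,t^{1+\nu}\}$ and $0\le th'(t)\le2h(t)$. Also $|h^{(j)}(t)|\le Ch(t)/t^j$ for $j\le3$. Hence, for $x\ne0$,
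$$\|\nabla^2\Phi(x)\|\le C\min\{1,\|x\|^\nu\},\qquad\|\nabla^3\Phi(x)\|\le C\|x\|^{\nu-1}.$$
So $\nabla\Phi$ is $C_0$-Lipschitz for an absolute constant $C_0$, and $\nabla\Phi(0)=0$. For $\nu>0$, the Hessian is $\nu$-Hölder with constant $C_0$, after enlarging $C_0$. To see this for two points $x,z$, use the first bound if $\|x-z\|\ge\|x\|/2$, and integrate the second along the segment otherwise.

Let $\lambda=\min\{L,1/(12\gamma)\}$. Let $\varrho=(\lambda/M)^{1/\nu}$ if $\nu>0$, and $\varrho=1$ otherwise. Define
$$\chi(t)=\frac{\lambda\varrho}{4C_0}h(t/\varrho),\qquad F(x)=\frac\lambda4\|x\|^2+\langle v,x\rangle\chi(\|x\|),\qquad f_{1,2}=F\pm\langle q,\cdot\rangle,$$
where $q$ has norm $\zeta$ and is chosen below. Then $F$ is $\lambda$-smooth and $\lambda/4$-strongly convex, with minimizer $x^0=0$. Assumptions 2 and 4 hold with $\beta=0$, and
$$\chi(\gamma\zeta)\ge c\min\{\zeta,\Psi(\gamma\zeta)\},\qquad\chi(\varepsilon t)\ge\varepsilon^2\chi(t)\quad(0\le\varepsilon\le1).\tag{16}$$

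**Lemma 5.** *For all values of $x^k$, $y^k$ and $\Pi_k$,*
$$\langle v,x^k-x^{k+1}\rangle\ge\frac\gamma6\|\Pi_kv\|^2\,\chi\Big(\frac\gamma4\|\Pi_k(q-y_1^k)\|\Big)-2\gamma\lambda\|x^k\| .$$

*Proof.* Let $\Pi=\Pi_k$ and $e=\Pi(q-y_1^k)$, and recall that $y_2^k=-y_1^k$. Write the two local iterates as $\bar z_t\pm\delta_t$. Then $\delta_t\in\operatorname{range}\Pi$, and
$$\|\delta_{t+1}-\delta_t+\eta e\|\le\eta\lambda\|\delta_t\| .$$
By induction, $\|\delta_t+\eta te\|\le\eta t\|e\|/2$. At least $\tau/3$ indices $t<\tau$ satisfy $t\ge\tau/2$, so
$$\Sigma:=\eta\sum_{t<\tau}\chi(\|\delta_t\|)\ge\frac\gamma3\,\chi\big(\gamma\|e\|/4\big).$$
The even part of $\nabla F$ is
$$J(\delta)=\chi(\|\delta\|)\,v+\chi'(\|\delta\|)\langle v,\delta\rangle\frac{\delta}{\|\delta\|},\qquad J(0)=0 .$$
For $\delta\in\operatorname{range}\Pi$, it satisfies
$$\langle\Pi v,J(\delta)\rangle\ge\|\Pi v\|^2\chi(\|\delta\|),\qquad\|\Pi J(\delta)\|\le3\|\Pi v\|\chi(\|\delta\|).$$
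By smoothness, $\bar z_{t+1}=\bar z_t-\eta\Pi(J(\delta_t)+\varepsilon_t)$ with $\|\varepsilon_t\|\le\lambda\|\bar z_t\|$. It follows that $\max_t\|\bar z_t\|\le2\|x^k\|+6\|\Pi v\|\Sigma$, and then
$$\langle v,x^k-x^{k+1}\rangle\ge\|\Pi v\|^2\Sigma-\gamma\lambda\|\Pi v\|\big(2\|x^k\|+6\|\Pi v\|\Sigma\big).$$
Since $\gamma\lambda\le1/12$, the lemma follows. ∎

*Choice of $v$.* We use [18, Lemma 2.2]: for a projector $\Pi$ of rank $r<m$, a uniformly random unit vector $v$, and $0<t<1$,
$$\mathbb P\big(\|\Pi v\|^2\le tp\big)\le\exp\big(\tfrac r2(1-t+\ln t)\big).$$
For $t=p^2/44$, the right side is at most $p/4$. By Fubini's theorem, some fixed $v$ satisfies $\mathbb P(\|\Pi_kv\|^2\le p^3/44)\le p/4$. If $r=m$, every $v$ does.

For any fixed vector $u$, the variable $\|\Pi_ku\|^2$ is at most $\|u\|^2$ and has mean $p\|u\|^2$. It is therefore at least $p\|u\|^2/2$ with probability at least $p/2$. So, given $\mathcal F_k$, with probability at least $p/4$,
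$$\|\Pi_kv\|^2\ge p^3/44\qquad\text{and}\qquad\|\Pi_k(q-y_1^k)\|^2\ge\tfrac p2\operatorname{dist}^2(q,S_k).\tag{17}$$

*Choice of $q$.* Let $\kappa=1-s/m$ and $K_0=\lfloor K/2\rfloor$. The squared distances of the $m$ standard basis vectors to $S_k$ lie in $[0,1]$ and have average at least $\kappa$. Hence at least a fraction $\kappa/2$ of them are at least $\kappa/2$. The law of $S_k$ does not depend on the losses, so we can fix $q$, equal to $\zeta$ times a basis vector, with
$$\sum_{k<K_0}\mathbb P\big(\operatorname{dist}^2(q,S_k)\ge\kappa\zeta^2/2\big)\ge\kappa K_0/2.\tag{18}$$

*Summation.* Let $A=\frac1K\sum_{k<K}\mathbb E\|x^k\|$. By strong convexity, $\sqrt{\mathcal E_K}\ge\lambda A/4$, so we may assume that $A$ is finite. For $K_0\le j<K$, sum Lemma 5 over $k<j$ and use (16)–(18). This gives
$$\mathbb E\|x^j\|+2\gamma\lambda KA\ge c\,\gamma K\kappa^2p^5\chi(\gamma\zeta).$$
There are at least $K/2$ such indices, so one of them has $\mathbb E\|x^j\|\le2A$. Since $\gamma\lambda K\ge1/12$, we obtain $\lambda A\ge c\,\kappa^2p^5\chi(\gamma\zeta)$. Theorem 4 now follows from (16). ∎

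### F. Proof of Corollary 1

In this section, implied constants may depend on all fixed parameters.

*Upper bounds.* By Lemma 1 and (6), $\theta|\mathbb E_k\langle\Pi_kg_k,\bar\epsilon^k\rangle|\le2\gamma L\|g_k\|U_k$. So for small $\gamma$, (7) gives
$$\mathcal E_K=\mathcal O\Big(\frac1{\gamma K}+\gamma^2U^2\Big).$$
For subspace FedAvg, $U^2\le\mathcal E_K+\zeta^2$. Together with Theorems 1 and 3, this yields $\mathcal E_K=\mathcal O(1/(\gamma K)+\gamma^j)$, where

- $j=2$ for subspace FedAvg,
- $j=\min\{3,2+2\nu\}$ for FedSub,
- $j=2+2\nu$ for FedSub-C.

The choice $\gamma=K^{-1/(j+1)}$ gives the upper bounds in items 1–3.

For the full-dimensional rule, $u^{k+1}=d^{k+1}-d^k-(\epsilon^k)^\circ$, so $|u^{k+1}|\le2L\ell_k$. By (6), $U^2\le2(\mathcal E_K+\zeta^2/K)$ for small $\gamma$. A small constant $\gamma$ then gives the upper bound in item 4.

*Lower bound for small steps.* Take $f_i=\frac\lambda2\|x\|^2$ for all $i$, with $\lambda=\min\{L,1/(2\gamma K)\}$ and $\|x^0\|^2=2\Delta/\lambda$. Under any dual rule, the dual variables cancel in the average. Hence $\|x^k\|\ge(1-\eta\lambda)^{\tau K}\|x^0\|\ge\|x^0\|/2$, and
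$$\mathcal E_K\ge\tfrac12\Delta\min\{L,1/(2\gamma K)\}.\tag{19}$$
This settles all step sizes $\gamma\le K^{-1/2}$. For items 1–3, it remains to prove a worst-case bound $\Omega(\min\{1,\gamma^j\})$ for $\gamma>K^{-1/2}$ and large $K$. The larger of that bound and (19) is $\Omega(K^{-j/(j+1)})$.

*Lower bound for large steps.* Theorem 4 gives the required bound with $j=2+2\nu$ for every rule of dimension below $m$. For $j=2$ and $j=3$, apply Theorem 2(b) with $(L,\zeta)$ replaced by $(\lambda,\zeta_0)$, where $\lambda=\min\{\lambda_0,c/(\theta\gamma)\}$ and $c\le1/2$. We must modify that problem so that Assumption 4 holds with $\beta=0$.

Take $q$ on a coordinate axis. All iterates stay on this axis, where $\Pi_k$ acts as $0$ or $1$. Since $\psi\le1/(4\theta)$, induction in (12) gives
$$\lambda\|x^k\|\le\zeta_0,\qquad\|e^k\|\le\zeta_0,\qquad\|v^k\|\le2\theta\zeta_0 .$$
The same bounds hold for subspace FedAvg. All local iterates therefore lie in the ball of radius $\varrho=3\zeta_0/\lambda$. Let $\varphi$ be a smooth, compactly supported function that equals one on the unit ball. The losses
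$$f_{1,2}(x)=\tfrac\lambda4\|x\|^2\pm\Big(\tfrac\lambda4\|x\|^2\varphi(x/\varrho)+\langle q,x\rangle\Big)$$
have the same average and generate the same iterates. The term in parentheses has gradient $\mathcal O(\zeta_0)$, Hessian $\mathcal O(\lambda)$, and Hessian Hölder constant $\mathcal O(\lambda\varrho^{-\nu})$. Choosing first $\zeta_0$ and then $\lambda_0$ small enough places the problem in the required class.

*Lower bound in item 4.* The full-dimensional rule starts with $y^0=0$. On the last problem, $x^1=\frac12\gamma\psi\Pi_0q$, so $\mathcal E_K=\Omega(\min\{1,\gamma^4\}/K)$. Combining this for $\gamma\ge1$ with (19) for $\gamma\le1$ gives $\Omega(1/K)$. ∎
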